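# Diversity Subsampling Near the Deviation Point: A Sharp Threshold for Unknown Histogram Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversity subsampling seeks $n$ out of $N$ i.i.d. observations that behave like an i.i.d. uniform sample from the support of the data. Shang, Apley, and Mehrotra (2022) prove that their DS algorithm does this asymptotically for fixed $n$ and a known density, and they argue that no method can pass a deviation point $n^b$. We determine how closely this point can be approached, selecting without replacement, when the data follow an unknown discrete distribution or an unknown histogram density on a known grid. Suppose that $K$ cells are occupied, each with probability at least $\alpha$, so that $n^b=KN\alpha$. Let $K\to\infty$ with $n\ge K$ and $K\alpha$ bounded away from 1. The minimax total variation error falls from 1 to 0 at
$$\sqrt{n^b}=\sqrt n+(\beta+o(1))\sqrt{K\log K}.$$
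Here $\beta$ is an explicit function of $n/(K\log K)$, with limit $1/\pi$ at zero and $\sqrt{1/2+1/\pi^2}$ at infinity. When $\sqrt{n^b}-\sqrt n$ is of order $\sqrt{K\log K}$, we also find the exact exponent of $K$ in the minimax error. The DS algorithm, run with a histogram estimate that is refreshed after every draw, does not attain the threshold.

## 1. Introduction

Diversity subsampling chooses which cases in a large data set to label or inspect, so that rare kinds of cases are represented as well as common ones. Shang, Apley, and Mehrotra (2022) gave this task a probabilistic form. The data $D=(\boldsymbol x_1,\dots,\boldsymbol x_N)$ are i.i.d. with unknown density $f$ and unknown support $S$. The subsample $\mathcal S_n$ should resemble $n$ independent uniform points of $S$.

Their DS algorithm draws points without replacement, with weights inversely proportional to an estimate of $f$. Their convergence theorem uses the true $f$ and fixes $n$. Their Appendix B argues from expected counts that any method must lose uniformity on $S$ by the *deviation point* $n^b=Nf_{\min}|S|$. We ask how close to $n^b$ one can get without knowing $f$.

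Fix a known partition of $\mathbb R^q$ into cells of equal volume. Let $\mathcal F(K,\alpha)$ consist of the densities that are constant on each cell and positive on exactly $K$ cells, each of probability at least $\alpha$. Discrete data are covered by taking the cells to be the points of a countable set. A *rule* is a possibly randomized map from $D$ to a list of $n$ distinct indices. Define
$$R=\inf_{\text{rules}}\ \sup_{f\in\mathcal F(K,\alpha)}d_{\rm TV}\big(\text{law of }\mathcal S_n,\ \mathrm{Unif}(S)^{\otimes n}\big),$$
where the law includes the randomness of $D$. For this class we put $n^b=KN\alpha$.

Earlier work treats neighboring questions. DS is a form of sampling/importance resampling (Rubin 1987), which Thams et al. (2023) use for testing with resample sizes $o(\sqrt N)$. Block and Polyanskiy (2023) give nearly matching bounds for selecting one point when the density ratio is known. Sampling correctors (Canonne et al. 2018) and sample amplifiers (Axelrod et al. 2020) handle unknown distributions, but their output need not consist of distinct observations.

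The closest work in technique concerns unseen species. Wu and Yang (2019) estimate the support size under the same minimum-probability assumption. Like Good and Toulmin (1956), they compensate for unseen cells through signed weights on the observed counts, and we borrow this idea. We also follow Wu and Yang (2019) and Polyanskiy and Wu (2019) in obtaining priors by duality, and the latter in using complex analysis. We know of no published result that locates the threshold for subsampling.

Our results hold as $K\to\infty$ with $n\ge K$ and $\limsup K\alpha<1$. First, we find the exponent of $K$ in $R$ around the threshold (Theorem 1). Second, we locate the threshold for all such $n$ (Theorem 2). Third, we show that DS with a continually refreshed histogram needs more data (Theorem 3). Table 1 gives the two extreme cases.

**Table 1.** Amount of data needed for a vanishing error, to leading order.

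| | $N\alpha$ when $n=K$ | $n^b-n$ when $n\gg K\log K$ |
|---|---|---|
| $f$ known | $1$ | $o(\sqrt{nK\log K})$ |
| $f$ unknown, best rule | $\pi^{-2}\log K$ | $\sqrt{2+4/\pi^2}\,\sqrt{nK\log K}$ |
| DS with a refreshed histogram | at least $\frac12\log K$ | at least $\sqrt3\,\sqrt{nK\log K}$ |

For an illustration, take $n=K$ and $N\alpha\sim0.11\log K$, and let all cells but one have probability $\alpha$. Then $K^{0.89+o(1)}$ cells of $S$ typically contain no data. Even so, an observer who knows $f$ and sees only our subsample cannot, asymptotically, tell it from a uniform sample on all of $S$. With $0.10$ in place of $0.11$, no rule achieves this throughout the class.

Section 2 describes our algorithm. Section 3 proves the matching bounds, Section 4 compares them with DS, and Section 5 concludes. The appendices contain the complex analysis.

## 2. A Corrected-Count Algorithm for Diversity Subsampling

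We write
$$T=n/K,\qquad c=N\alpha,\qquad L=\log K,\qquad \gamma=\pi^2/2.$$
Thus $T$ is the mean demand on a cell, and $c$ is a lower bound on its mean supply. The letter $C$ denotes constants, which may depend on an accuracy parameter $\delta$.

Let $p_\lambda(j)=e^{-\lambda}\lambda^j/j!$ and $I_x(y)=y\log(y/x)-y+x$. Since $\log u\le2(\sqrt u-1)$,
$$I_x(y)\ge(\sqrt x-\sqrt y)^2.\tag{1}$$
By Chernoff's bound, a Poisson or binomial variable with mean $x$ falls at or beyond $y$ with probability at most $e^{-I_x(y)}$. If $m$ lies between $i$ and $\lambda$, then
$$p_\lambda(i)/p_m(i)=e^{m-\lambda}(\lambda/m)^i\le e^{-I_\lambda(m)}\le e^{-(\sqrt\lambda-\sqrt m)^2}.\tag{2}$$

Taking independent Poisson$(T)$ numbers of points from the cells, and shuffling them, would give an exactly uniform sample. However, a cell that is asked for $M$ points may hold only $i<M$, and the probability of this shortage depends on $f$. We offset shortages by changing what the cell supplies when it has enough points. The following lemma, proved in Appendix B, makes this possible.

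**Lemma 1.** *For each $\delta\in(0,1)$ there is a constant $C$ with the following property. For real $1\le m\le c$ and each integer $0\le i\le m$, there are numbers $a^{i,m}_j\in[-1/5,1/5]$, equal to zero for $j<\lfloor m\rfloor$, such that*
$$\Big|\frac{p_\lambda(i)}{p_m(i)}-\sum_ja^{i,m}_jp_\lambda(j)\Big|\le Ce^{-(1-\delta)\gamma(\sqrt c-\sqrt m)^2}\qquad\text{for all }\lambda\ge c.$$

For any real $1\le T\le c$ and integers $0\le i<M\le c$, put
$$W(i,M)=p_T(M)\,p_{M\vee T}(i),$$
where $\vee$ denotes the maximum. A cell holding $j$ points will supply a number of points drawn from
$$\kappa_j=\sum_{M\ge0}p_T(M)\,\mathbf e_{\min(M,j)}+\sum_{i<M\le c}W(i,M)\,a_j^{i,M\vee T}\,(\mathbf e_M-\mathbf e_i).\tag{3}$$
Here $\mathbf e_k$ is the unit mass at $k$.

**Lemma 2.** *Each $\kappa_j$ is a probability distribution on $\{0,\dots,j\}$. Moreover,*
$$\sum_{i<M}W(i,M)\le p_T(M),\qquad\sum_{M>i}W(i,M)\le4p_T(i).\tag{4}$$

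*Proof.* The first inequality is immediate. In the second, the terms with $M\le T$ total at most $p_T(i)$. For $M>T$,
$$W(i,M)/p_T(i)=p_M(M)(T/M)^{M-i}\le T^{-1/2}(T/M)^{M-i}.$$
If $M$ is the $(k+1)$st integer above $i\vee T$, then $(M/T)^{M-i}\ge(1+k/T)^{k+1}\ge1+k^2/T$. The second inequality now follows from
$$T^{-1/2}\sum_{k\ge0}(1+k^2/T)^{-1}\le1+\pi/2<3.$$

The first sum in (3) is a probability distribution that gives each $k\le j$ mass at least $p_T(k)$. The second has total mass zero and involves only $i<M\le j$. By (4), it changes the mass at $k$ by at most $p_T(k)$. ∎

**Procedure 1: Corrected-count subsampling without replacement.**

*Input:* $D$, $n$, $\alpha$, $\delta$.

1. Set $\eta=c^{-1/2}$. Let $\hat K$ be the number of cells met by the first $\lceil\eta N\rceil$ observations.
2. Set $T'=(1+\eta)n/\hat K$ and $c'=(1-3\eta)c$. Form (3) with $(T',c')$ in place of $(T,c)$.
3. Draw $N'\sim\text{Poisson}((1-3\eta)N)$. Let $N_i$ be the number of the next $N'$ observations that lie in cell $i$.
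4. Independently for each cell, draw $M_i\sim\kappa_{N_i}$ and keep the first $M_i$ of these $N_i$ observations.
5. Shuffle the kept observations and return the first $n$.

If a step cannot be carried out, return the first $n$ observations of $D$.

Since $\kappa_0=\mathbf e_0$, the procedure needs neither $S$ nor $K$. Its coefficients come from an existence theorem, and we make no claim about the cost of computing them.

***Comparison with acceptance sampling.*** If the cell probabilities $f_i$ were known, we could accept each point of cell $i$ with probability $\alpha/f_i$. This gives $\mathrm{Bin}(N,K\alpha)$ exactly uniform points, so $n^b-n\gg\sqrt n$ would suffice. The gap found below is therefore the cost of not knowing $f$.

## 3. Theoretical Performance Analysis

Let $h(x)=\max(x,x/2)$. The error is governed by
$$\rho(T,c)=\min_{T\le m\le c}\Big\{\gamma(\sqrt c-\sqrt m)^2+h\big(I_T(m)-L\big)\Big\}.\tag{5}$$
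To interpret (5), note that about $v=e^{L-I_T(m)}$ cells occur $m$ or more times in a uniform sample. We will see that the probability of so many occurrences can be made independent of $f$ up to a relative error of about $e^{-\gamma(\sqrt c-\sqrt m)^2}$, and no better. Over $v$ cells, this error is multiplied by $\min(v,\sqrt v)$.

**Lemma 3.** *Let $1\le T\le c$ be real, and put $\Delta=\sqrt c-\sqrt T$ and $\rho_\delta=\rho(T,c)-\delta\gamma\Delta^2$. Let $N_1,\dots,N_K$ be independent Poisson variables with means at least $c$, and draw $M_i\sim\kappa_{N_i}$ independently. Then the law of $(M_1,\dots,M_K)$ is within $C(1+\Delta)e^{-\rho_\delta}$ of $p_T^{\otimes K}$ in total variation.*

*Proof.* We may assume $\rho_\delta>0$. For $M\le c$, put $J_M=I_T(M\vee T)$, and let $\varepsilon_M$ be the bound of Lemma 1 at $m=M\vee T$. By (5),
$$\varepsilon_M\le Ce^{-\rho_\delta+h(J_M-L)}.\tag{6}$$
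For $M>T$ we have $p_T(M)e^{J_M}=p_M(M)\le M^{-1/2}$. Hence
$$\sum_{M\le c}p_T(M)e^{J_M}\le2+2\Delta.\tag{7}$$

A cell with mean $\lambda\ge c$ has output law
$$p_T+\sum_Mp_T(M)\sum_{i<M}b_{i,M}(\mathbf e_i-\mathbf e_M).$$
Here $|b_{i,M}|\le p_{M\vee T}(i)\varepsilon_M$ for $M\le c$, and $b_{i,M}=p_\lambda(i)$ for $M>c$. Write this law as $p_T+r'+r''$, where $r'$ collects the terms with $M\in\mathcal M=\{M\le c:J_M\le L\}$. Both $r'$ and $r''$ have mass zero, and
$$|r'(k)|\le1_{\mathcal M}(k)p_T(k)\varepsilon_k+\sum_{M\in\mathcal M,\,M>k}W(k,M)\varepsilon_M.$$
Cauchy–Schwarz and (4), followed by (6) and (7), give
$$K\sum_k\frac{r'(k)^2}{p_T(k)}\le9K\sum_{M\in\mathcal M}p_T(M)\varepsilon_M^2\le C(1+\Delta)e^{-2\rho_\delta}=:x^2.$$
Taking $m=c$ in (5) shows that $I_T(c)\ge L+\rho_\delta$. Using (6) and (7) again,
$$K\|r''\|_1\le2K\sum_{M\le c,\,M\notin\mathcal M}p_T(M)\varepsilon_M+2Ke^{-I_T(c)}\le C(1+\Delta)e^{-\rho_\delta}.$$

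The claim is trivial if $x>1$, so let $x\le1$. By Cauchy–Schwarz, any product of at most $K$ of the signed measures $p_T+r'$ is within $(e^{x^2}-1)^{1/2}\le2x$ of the corresponding power of $p_T$ in $\ell^1$. In particular, its norm is at most 3. Restoring $r''$ one cell at a time thus costs at most $3\|r''\|_1$ per cell. ∎

The next lemma, proved in Appendix C, is the converse of Lemma 1. It provides two priors for which every count of at least $m$ is evidence in the same direction.

**Lemma 4.** *For each $\delta\in(0,1)$ there are constants $X$ and $d_0$ with the following property. For each integer $m\ge1$ and each $d\ge d_0$, there are probability measures $\mu_+,\mu_-$ on*
$$[\lambda_-,\lambda_+]=[(\sqrt m+d)^2,(\sqrt m+Xd)^2]$$
*such that, with $\varepsilon=e^{-\gamma(1+\delta)^2d^2}$,*
$$\int p_\lambda(j)\,\mu_+(d\lambda)\ge(1+\varepsilon)\int p_\lambda(j)\,\mu_-(d\lambda)\qquad\text{for all }j\ge m.$$

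We also need a routine binomial estimate that is uniform in the mean.

**Lemma 5.** *Let $K\to\infty$, and let $x,y\ge1$ satisfy $|\sqrt x-\sqrt y|=O(\sqrt L)$.*

*(a) If $0\le\sqrt{y'}-\sqrt y\le1$, then $I_x(y')=I_x(y)+o(L)$.*

*(b) If $Z$ is binomial with mean $x$ and success probability at most $1/K$, then $P(y\le Z\le y+2\sqrt y)\ge e^{-I_x(y)-o(L)}$.*

*Proof.* The derivative of $I_x(y)$ with respect to $\sqrt y$ is $2\sqrt y\log(y/x)$. It is $O(\sqrt L)$ if $y$ exceeds a large multiple of $L$. Otherwise $1\le x,y\le O(L)$, and it is $O(\sqrt L\log L)$. This proves (a).

Let $n_0\ge Kx$ be the number of trials. For each integer $j\in[y,y+2\sqrt y]$, Stirling's formula and $\log u\le u-1$ give
$$P(Z=j)\ge\frac1{C\sqrt j}\exp\Big\{-I_x(j)-\frac{(j-x)^2}{n_0-x}\Big\}.$$
The last fraction is $O(L^2/K)$. There are at least $\sqrt y$ such integers, all at most $3y$. Summing and applying (a) proves (b). ∎

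**Theorem 1.** *Let $K\to\infty$ with $n\ge K$, $\limsup K\alpha<1$, and $0\le\sqrt c-\sqrt T=O(\sqrt L)$. Put $\rho=\rho(T,c)$. Then*
$$R=\exp\{-\max(\rho,0)+o(L)\}.$$
*If $\limsup\rho/L<0$, then $R\to1$. The lower bounds also hold for rules that know $S$.*

*Proof.* Fix $\delta\in(0,1)$, and note that $|\rho|=O(L)$. The constant in $O(\delta L)$ below does not depend on $\delta$.

*Upper bound.* We may assume $\rho>0$. Taking $m=T$ in (5) then gives $\sqrt c-\sqrt T\ge\sqrt L/\pi$, so $\eta\to0$. We analyze Procedure 1.

With $r=\lceil\eta K\rceil$, Step 1 misses at least $r$ cells with probability at most
$$\binom Kre^{-r\alpha\eta N}\le\big(e\sqrt c\,e^{-\sqrt c}\big)^r\le e^{-K/2}.$$
Otherwise $(1+\eta)T\le T'\le(1+3\eta)T$, and we condition on such an outcome. Both $\sqrt{T'}-\sqrt T$ and $\sqrt c-\sqrt{c'}$ are $O(1)$, so $T'<c'$. For $m\in[T',c']$,
$$I_T(m)-I_{T'}(m)\le3\eta(m-T)=O(\sqrt L).$$
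It follows that $\rho(T',c')\ge\rho-O(\sqrt L)$.

Since $\eta^2N\ge K$, Step 3 runs out of data with probability at most $e^{-K/4}$. At this cost we may treat the data as an infinite sequence. The $N_i$ are then independent Poisson variables with means at least $c'$. By Lemma 3, at a further cost of $e^{-\rho+O(\delta L)+o(L)}$, we may replace the $M_i$ by independent Poisson$(T')$ variables.

The sum of these variables is below $n$ with probability at most $e^{-\eta^2n/6}\le e^{-K/(CL)}$. Given that the sum is at least $n$, the first $n$ shuffled cell labels are i.i.d. uniform. Finally, the selected indices are distinct and depend on the data only through cell labels. Given their labels, the selected points are therefore independent and uniform in their cells. Letting $\delta\to0$ gives $R\le e^{-\rho+o(L)}$.

*Lower bound: the prior.* Fix $S$ and a rule, and let $R'$ be the worst-case error of the rule. Let $m_*$ attain (5). Apply Lemma 4 with
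$$m=\lceil m_*\rceil,\qquad d=\sqrt c-\sqrt{m_*}+\delta\sqrt L.$$
For large $K$,
$$\lambda_-\ge(\sqrt c+1)^2\ge(1+2\eta)c,\qquad\lambda_+-c=O(L\sqrt c).$$

Mark $k=\lceil K/L^2\rceil$ cells. Independently, give each marked cell a fair sign $\sigma_i$ and a mean $\lambda_i\sim\mu_{\sigma_i}$. The other cells of $S$ share the total mean $(1+\eta)N-k\lambda_-$ equally. Since $k(\lambda_+-\lambda_-)=o(K\sqrt c)=o(\eta N)$, the sum $\Lambda$ of all means lies in $[(1+\eta)N,(1+2\eta)N]$.

Let $f$ give cell $i$ probability $\lambda_i/\Lambda$. Each marked cell has probability at least $\alpha$, and together they have probability $O(1/L)$. Each other cell therefore has probability at least $(1-o(1))/K\ge\alpha$. So $f\in\mathcal F(K,\alpha)$.

Draw a Poisson$(\Lambda)$ number of points from $f$ and run the rule on the first $N$. Let $Y$ be the list of selected cells, or the empty list if there are fewer than $N$ points. The latter event has probability at most $e^{-K/6}$. Averaging over the prior shows that $(\sigma,Y)$ is within $R'+e^{-K/6}$ in total variation of $(\sigma,Y^0)$, where $Y^0$ is an i.i.d. uniform list independent of $\sigma$.

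*Lower bound: the test.* Call a marked cell *frequent* in a list if it occurs at least $m$ times, and let $V$ count the frequent cells. For $Y^0$, Lemma 5 gives
$$v:=EV\ge e^{L-I_T(m_*)-o(L)}.$$
Multinomial counts are negatively associated (Joag-Dev and Proschan 1983), so $\operatorname{Var}V\le v$. With $\nu=\lceil v/2\rceil$, Cantelli's inequality gives $P(V\ge\nu)\ge v/(4+v)$ for $Y^0$.

For an integer $u$, put
$$P_0=P\{\mathrm{Bin}(\nu,\tfrac12)\ge u\},\qquad P_1=P\{\mathrm{Bin}(\nu,\tfrac12+\tfrac\varepsilon6)\ge u\}.$$
Define $\varphi=P_1$ if $V<\nu$. Otherwise, let $\varphi$ be the indicator that at least $u$ of the first $\nu$ frequent cells have sign $+$, the cells being taken in a fixed order. Then
$$E\varphi(\sigma,Y^0)\le P_1-\frac v{4+v}(P_1-P_0).$$

For $Y$, condition on all the data and on the randomness of the rule. The signs remain independent, because the cell counts are independent Poisson variables given the means. A cell that is frequent in $Y$ holds at least $m$ data points, because the selected indices are distinct. By Lemma 4, its sign is $+$ with probability at least $(1+\varepsilon)/(2+\varepsilon)\ge\frac12+\frac\varepsilon6$. Hence $E\varphi(\sigma,Y)\ge P_1$, and
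$$R'+e^{-K/6}\ge\frac v{4+v}(P_1-P_0).\tag{8}$$

Take $u=\lceil\nu/2\rceil$. The derivative of $P\{\mathrm{Bin}(\nu,\theta)\ge u\}$ in $\theta$ is $\nu P\{\mathrm{Bin}(\nu-1,\theta)=u-1\}$. This is at least $\sqrt\nu/C$ for $0\le\theta-\frac12\le1/(6\sqrt\nu)$. So the right side of (8) is at least $C^{-1}\min\{1,\varepsilon\min(v,\sqrt v)\}$, and
$$\varepsilon\min(v,\sqrt v)\ge e^{-\rho-O(\delta L)-o(L)}.$$
Letting $\delta\to0$ gives the lower bound.

If $\limsup\rho/L<0$, then $\varepsilon\sqrt v\to\infty$ for a small fixed $\delta$. Take $u=\lceil\nu(\frac12+\frac\varepsilon{12})\rceil$. By Chebyshev's inequality, the right side of (8) tends to 1. ∎

For $t>0$, define
$$\beta(t)=\max\Big\{\sqrt m-\sqrt t+\frac1\pi\sqrt{1-I_t(m)}\ :\ m\ge t,\ I_t(m)\le1\Big\}.$$
Taking $m=t$ gives $\beta\ge1/\pi$, and (1) gives $\beta\le1+1/\pi$.

**Theorem 2.** *Let $K\to\infty$ with $N\ge n\ge K$ and $\limsup K\alpha<1$. Put $t=n/(K\log K)$ and fix $\delta>0$. Then*
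$$R\to0\quad\text{if}\quad\sqrt{n^b}\ge\sqrt n+(\beta(t)+\delta)\sqrt{K\log K},$$
$$R\to1\quad\text{if}\quad\sqrt{n^b}\le\sqrt n+(\beta(t)-\delta)\sqrt{K\log K}.$$

*Proof.* We may assume $\delta<1/\pi$. Since $R$ is nonincreasing in $N$, it suffices to treat the cases of equality. Rounding $N$ changes $\delta$ by $o(1)$. By homogeneity, these cases are $\sqrt c=b\pm\delta\sqrt L$, where
$$b=\max_{T\le m\le m_1}\{\sqrt m+A(m)\},\qquad A(m)=\frac1\pi\sqrt{L-I_T(m)},$$
and $m_1>T$ solves $I_T(m_1)=L$. For $m\le m_1$, the expression minimized in (5) equals $\gamma\{(\sqrt c-\sqrt m)^2-A(m)^2\}$. We also use
$$I_T(m')-I_T(m)\ge I_m(m')\ge(\sqrt{m'}-\sqrt m)^2\qquad(T\le m\le m').\tag{9}$$

Suppose $\sqrt c=b+\delta\sqrt L$. For $m\le m_1$, the expression is at least $\gamma\delta^2L$. For $m>m_1$, (9) shows that it is at least
$$(\sqrt c-\sqrt m)^2+(\sqrt m-\sqrt{m_1})^2\ge\delta^2L/2.$$
Thus $\rho\ge\delta^2L/2$.

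Suppose $\sqrt c=b-\delta\sqrt L$, and let $m_0$ attain $b$. If $m_0\le c$, the choice $m=m_0$ gives $\rho\le-\gamma\delta^2L$. If $m_0>c$, then $A(m_0)+\sqrt{m_0}-\sqrt c=\delta\sqrt L$, and (9) gives $L-I_T(c)\ge\delta^2L/2$. The choice $m=c$ then gives $\rho\le-\delta^2L/4$. Both claims now follow from Theorem 1. ∎

**Remark 1.** As $t\to0$, the constraint $I_t(m)\le1$ forces $m\to0$, so $\beta(t)\to1/\pi$. As $t\to\infty$, we have $I_t((\sqrt t+x)^2)\to2x^2$ uniformly on $[0,1]$. Therefore
$$\beta(t)\to\max_x\Big\{x+\frac1\pi\sqrt{1-2x^2}\Big\}=\sqrt{\frac12+\frac1{\pi^2}}.$$
These limits give the second row of Table 1.

Theorem 2 shows that the deviation point is attainable to first order when $N\alpha\gg\log K$. When $N\alpha$ is of order $\log K$, every rule stops at a fraction of it.

## 4. Comparison with the DS Algorithm

DS accepts any density estimator and updates it as points are removed. We study the version suited to our model, which uses the histogram of the remaining data, refreshed after every draw. At each step, this version picks a uniformly random cell among those not yet exhausted. We do not analyze the Gaussian mixture implementation of Shang et al. (2022).

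**Theorem 3.** *Let $K\to\infty$ with $n\ge K$, $\limsup K\alpha<1$, and $c\ge T$. If*
$$\limsup\frac{2c+T-3(c^2T)^{1/3}}L<1,$$
*then the worst-case error of this version of DS over $\mathcal F(K,\alpha)$ tends to 1, even if its output is shuffled.*

*Proof.* Put $y=(c^2T)^{1/3}$. The numerator above equals $I_T(y)+2I_c(y)$, so $\sqrt c-\sqrt T=O(\sqrt L)$ by (1). Let
$$m=\lfloor y+2\sqrt y\rfloor+1,\quad k=\lceil K/L^2\rceil,\quad v_0=kP\{\mathrm{Bin}(n,1/K)\ge m\},\quad\varepsilon=P\{\mathrm{Bin}(N,\alpha)<m\}.$$
By Lemma 5, $v_0\varepsilon^2$ is at least a fixed positive power of $K$.

Mark $k$ *sparse* cells of probability $\alpha$ and $k$ *dense* cells of probability $(\sqrt c+3\sqrt L)^2/N$. Their total probability is $o(1)$. Sharing the rest equally among $K-2k$ other cells gives a density in $\mathcal F(K,\alpha)$.

Realize DS by reading an i.i.d. uniform stream of cells, independent of the data, and skipping exhausted cells. Order the marked cells by the time of their $m$th appearance in the stream. This order is uniformly random. The following four events hold together with probability tending to 1.

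1. Every dense cell holds at least $m$ data points. This follows from Chernoff's bound and (1).
2. For every $v\le2k$, the numbers of dense and sparse cells among the first $v$ differ by at most $2\sqrt{vL}$. For each $v$, Hoeffding's (1963) inequality for sampling without replacement bounds the failure probability by $2K^{-2}$.
3. For every $v\in[v_0,2k]$, at least $\varepsilon v/6$ of the first $v$ are sparse cells holding fewer than $m$ points. Given an order satisfying event 2, at least $v/3$ of them are sparse. Chernoff's bound for negatively associated variables then bounds the failure probability for each $v$ by $e^{-\varepsilon v/24}$.
4. At least $v_0$ marked cells appear $m$ times within the first $n$ entries. This count has mean $2v_0$ and variance at most $2v_0$.

Let $V_+$ and $V_-$ count the dense and sparse cells that occur at least $m$ times in a list. The first $n$ entries of the stream form a uniform list. By event 2, it satisfies
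$$V_+-V_-\le2\sqrt{L(V_++V_-)}.\tag{10}$$
When DS stops, some number $v\ge v_0$ of marked cells have appeared $m$ times. Its output has $V_++V_-\le v$ and, for large $K$,
$$V_+-V_-\ge\varepsilon v/6-2\sqrt{vL}>2\sqrt{vL}.$$
So it violates (10), a condition that does not depend on the order of the list. ∎

For $T=1$, the boundary in Theorem 3 is $c\sim L/2$. For $T\gg L$, it is $\frac43(\sqrt c-\sqrt T)^2\sim L$. These give the last row of Table 1.

Between the extremes, let $c\sim aL$ and $n\sim\tau n^b$, with $a>0$ and $\tau\in(0,1)$ fixed. By (5), $\rho$ has the sign of
$$\min_{T\le m\le c}\{I_T(m)+\pi^2(\sqrt c-\sqrt m)^2\}-L.$$
The minimand is convex in $m$. Writing its minimizer as $x^2c$ gives the optimal boundary in parametric form:
$$\tau=x^2e^{-\pi^2(1-x)/x},\qquad\frac1a=\pi^2(1-x)-x^2+\tau,\qquad0<x<1.$$
The numerator in Theorem 3 is $\min_m\{I_T(m)+2I_c(m)\}$. It is strictly smaller than the minimum above, because $2I_c(m)\le4(\sqrt c-\sqrt m)^2$ for $m\le c$ and $4<\pi^2$. This version of DS therefore misses the threshold for every $\tau\in(0,1)$. Table 2 evaluates the two boundaries.

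**Table 2.** Largest attainable fraction $n/n^b$ when $N\alpha\sim a\log K$, to three decimals.

| $a$ | 0.5 | 1 | 2 | 10 |
|---|---|---|---|---|
| $f$ known | 1 | 1 | 1 | 1 |
| $f$ unknown, best rule | 0.018 | 0.104 | 0.246 | 0.581 |
| DS with a refreshed histogram, at most | 0 | 0.042 | 0.174 | 0.534 |

## 5. Conclusions

For discrete and histogram data with many cells, ignorance of the density keeps every rule that selects without replacement away from the deviation point. For $n\ge K$ and $K\alpha$ bounded away from 1, we found this gap with its exact constant, together with the error exponent around the threshold. Our lower bound uses the distinctness of the selected indices, so the threshold for selection with replacement remains open. It would also be useful to have explicit coefficients for Procedure 1.

## Appendix A. An Explicit Barrier Function

Lemmas 1 and 4 both rest on the solution of one obstacle problem. The use of such problems to bound analytic functions is standard in weighted potential theory (see Saff and Totik 1997). Write $\omega=x+iy$. Let $\Gamma$ be the curve
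$$x=\frac{2y}\pi\operatorname{artanh}\frac{2y}\pi,\qquad|y|<\frac\pi2.$$
Let $\Omega$ be the part of the strip $|y|<\pi/2$ to the right of $\Gamma$, with the ray $[1,\infty)$ removed.

**Lemma 6.** *There is a continuous function $H:\mathbb C\to[0,\gamma]$ with the following properties.*

*(a) $H=\gamma$ on $[1,\infty)$, and $H=0$ outside $\Omega\cup[1,\infty)$.*

*(b) $|\omega|^2-H(\omega)$ is subharmonic on $\mathbb C$ and harmonic on $\Omega$.*

*(c) $H(x)\ge2x^2$ for $0\le x\le1$.*

*(d) $H(\omega)\to\gamma$ uniformly as the distance from $\omega$ to $[1,\infty)$ tends to zero.*

*Proof.* Consider $\omega(s)=s\cot s$ on the strip $\Sigma=\{0<\operatorname{Re}s<\pi/2\}$. Its derivative $\cot s-s/\sin^2s$ is bounded on $\overline\Sigma$. For real $\theta$, the real part of the derivative is $0$ at $s=i\theta$ and $-\pi/(2\cosh^2\theta)$ at $s=\pi/2+i\theta$. By the maximum principle, it is negative in $\Sigma$. Integrating along segments shows that $\omega(s)\ne\omega(s')$ for distinct $s\in\Sigma$ and $s'\in\overline\Sigma$.

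The two sides of $\Sigma$ map onto $[1,\infty)$ and $\Gamma$, since
$$\omega(i\theta)=\theta\coth\theta,\qquad\omega(\pi/2+i\theta)=\theta\tanh\theta-\frac{i\pi}2\tanh\theta.$$
Also, $\omega(s)\to\infty$ as $s\to\infty$, and $(0,\pi/2)$ maps onto $(0,1)$. Thus $\omega(s)$ maps $\Sigma$ conformally onto $\Omega$.

On $\Omega$, define
$$H=2y^2+\operatorname{Re}\Phi(s),\qquad\Phi(s)=\gamma+\pi(s\cot^2s-s-\cot s).$$
The singularity of $\Phi$ at 0 is removable. Substitution gives $H=\gamma$ at $s=i\theta$ and $H=0$ at $s=\pi/2+i\theta$. So (a) extends $H$ continuously to $\mathbb C$.

Differentiation gives $d\Phi/d\omega=2\pi\cot s$, and hence
$$H_x=2\pi\operatorname{Re}\cot s,\qquad H_y=4y-2\pi\operatorname{Im}\cot s.$$
Both derivatives vanish on $\Gamma$. Since $H_x>0$ in $\Omega$, we have $H\ge0$. For real $s$ we have $H_x=2\pi x/s\ge4x$, which gives (c). The gradient is bounded on $\Omega$ outside any neighborhood of 1, and with continuity this gives (d).

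As $\operatorname{Im}s\to\pm\infty$, we have $\cot s=\mp i+O(e^{-2|\operatorname{Im}s|})$. So $H(\omega(s))$ is a bounded subharmonic function on $\Sigma$, and its boundary values give $H\le\gamma$.

Finally, $|\omega|^2-H$ has Laplacian 0 in $\Omega$ and 4 outside $\overline\Omega$, and it is $C^1$ across $\Gamma$. It is therefore subharmonic off the ray. It dominates $|\omega|^2-\gamma$, with equality on the ray, so it satisfies the sub-mean inequality there as well. ∎

## Appendix B. Proof of Lemma 1

We use Theorem 4.4.2 of Hörmander (1990) in one variable. If $\phi$ is subharmonic on $\mathbb C$ and $\int|F|^2e^{-\phi}<\infty$, then $\partial g/\partial\bar\zeta=F$ has a solution with
$$\int|g|^2e^{-\phi}(1+|\zeta|^2)^{-2}\le\int|F|^2e^{-\phi}.$$
Integrals without a differential are with respect to area in $\zeta$. We apply this theorem in the usual way, cutting off an entire function and then restoring analyticity.

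Put $d=\sqrt c-\sqrt m$. For bounded $d$, take all coefficients to be zero and use (2). We may thus assume that $d$ is large in terms of $\delta$. Every estimate below is uniform in $m$ and $i$. Using the principal square root, set
$$b=\frac{\delta d}7,\qquad\ell=d-3b,\qquad\xi=\sqrt z-\sqrt m,\qquad z_0=(\sqrt m+b)^2,\qquad\zeta=\frac{z-z_0}{4\sqrt{z_0}}.$$

*The weight.* Define
$$\psi(z)=\begin{cases}m+m\log(|z|/m),&|z|\le m,\\ |z|-\ell^2H\big((\xi-3b)/\ell\big),&|z|\ge m.\end{cases}$$
The $H$ term vanishes outside $E=\{\operatorname{Re}\xi\ge3b,\ |\operatorname{Im}\xi|\le2d\}$. Off $E$, the function $\psi$ is a convex increasing function of $\log|z|$. Near $E$, Lemma 6(b) applies. Hence $\psi$ is subharmonic on $\mathbb C$, and $\psi\le|z|$.

Let $\Theta(\zeta)$ equal $(|\zeta|^2-1)/2$ on the unit disk and $\log|\zeta|$ outside it. This function is $C^1$, with Laplacian 2 on the disk and 0 outside. On the disk, $|\xi-b|\le4$ and $|z|\le2z_0$. So $\psi=|z|$ there, and its Laplacian in $\zeta$ is $16z_0/|z|\ge8$. It follows that $\phi=2\psi-8\Theta$ is subharmonic. Note that $e^\Theta$ is comparable to $1+|\zeta|$.

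*The entire function.* Let $P(z)=e^m(z/m)^i$, so that $e^{-\lambda}P(\lambda)=p_\lambda(i)/p_m(i)$. Choose a smooth function $\chi$ of $\xi$ with values in $[0,1]$ and gradient at most 2. We require it to equal 1 on $E$ and to vanish at distance more than 1 from $E$.

On the support of $\chi$, we have $\operatorname{Re}\xi\ge3b-1$ and $|\operatorname{Im}\xi|\le2d+1$. There, (2) gives $|P|e^{-|z|}\le e^{-(\operatorname{Re}\xi)^2}$. Since
$$\zeta=\frac{\xi-b}2+\frac{(\xi-b)^2}{4\sqrt{z_0}},$$
both $|\zeta|$ and $|d\zeta/d\xi|$ are bounded there by a fixed polynomial in $\operatorname{Re}\xi+d$. Also, $\psi=|z|$ wherever the gradient of $\chi$ is nonzero. Changing variables to $\xi$ gives, as $d\to\infty$,
$$\int\Big|P\frac{\partial\chi}{\partial\bar\zeta}\Big|^2e^{-\phi}+\int|\chi P|^2e^{-2|z|}(1+|\zeta|)^4=o(e^{-2b^2}).$$
By Hörmander's theorem there is a function $g$ such that $A=\chi P-g$ is entire and
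$$\int|g|^2e^{-2\psi}(1+|\zeta|)^4\le e^{-2b^2},\qquad\int|A|^2e^{-2|z|}(1+|\zeta|)^4\le4e^{-2b^2}.\tag{11}$$

*The coefficients.* Write $A(z)=\sum_ja_jz^j/j!$. Near zero, $A=-g$ and $|A|^2|z|^{-2m}$ is integrable. So $a_j=0$ for $j<\lfloor m\rfloor$.

For $j\ge\lfloor m\rfloor$ and $r\in[j,j+\sqrt j]$, Stirling's formula gives $j!\,r^{-j}\le C\sqrt j\,e^{-r}$. Apply Cauchy's formula on the circle $|z|=r$, average over these radii, and use Cauchy–Schwarz with (11). For large $d$, this gives
$$|a_j|\le\frac{Cz_0}j\int|A|e^{-|z|}\le C(1+b)^2e^{-b^2}\le\frac15.$$

*The error.* Let $\lambda\ge c$, and consider the unit disk in $\xi$ centered at $\sqrt\lambda-\sqrt m\ge d$. On this disk $\chi=1$, so $g=P-A$ is analytic. We also have $|d\zeta/d\xi|\ge\frac12$ and $|e^{-z}|\le e^{2-|z|}$ there. By Lemma 6(d), on the same disk,
$$|z|-\psi\ge(1-\delta/7)\gamma\ell^2\ge(1-\delta)\gamma d^2.$$
The mean value inequality for $|ge^{-z}|^2$, together with (11), now gives
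$$e^{-\lambda}|P(\lambda)-A(\lambda)|\le Ce^{-(1-\delta)\gamma d^2}.$$
Take $a_j^{i,m}=\operatorname{Re}a_j$. ∎

## Appendix C. Proof of Lemma 4

Put $x_0=1+2\log(128/\delta^2)$ and $X=2x_0+5$. We first show that every finite sum $G(\lambda)=\sum_{j\ge m}w_jp_\lambda(j)$ with $w_j\ge0$ satisfies
$$\max_{[\lambda_-,\lambda_+]}G\ge(1+\varepsilon)\min_{[\lambda_-,\lambda_+]}G.\tag{12}$$

Suppose not. After scaling, $|G-1|\le\varepsilon$ on $[\lambda_-,\lambda_+]$. Let $B=\max_{[0,\lambda_+]}|G-1|$, which is at least 1 because $G(0)=0$. The entire function $e^zG(z)$ has nonnegative Taylor coefficients. Therefore
$$U(z)=\frac{e^z(G(z)-1)}{3B}\qquad\text{satisfies}\qquad|U(z)|\le e^{|z|}\quad\text{for }|z|\le\lambda_+.$$

Set $\ell=(1+\delta)d$ and $z(\omega)=(\sqrt m-\delta d+\ell\omega)^2$. On the bounded set $\Omega\cap\{x<x_0\}$ we have $|z(\omega)|\le\lambda_+$. By Lemma 6(b), the function
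$$\ell^{-2}\big(\log|U(z(\omega))|-|z(\omega)|\big)+H(\omega)-8e^{(x-x_0)/2}\cos(y/2)$$
is subharmonic on this set. It is nonpositive on each part of the boundary:

- On $\Gamma$, we have $H=0$.
- On $[1,x_0]$, we have $z(\omega)\in[\lambda_-,\lambda_+]$, so the first term is at most $\ell^{-2}\log\varepsilon=-\gamma$.
- On $x=x_0$, we have $H\le\gamma<8\cos(\pi/4)$.

By the maximum principle, it is nonpositive throughout.

Let $\lambda_0=\max(\sqrt m-\delta d/2,0)^2$. Each $\lambda\in[\lambda_0,\lambda_-]$ equals $z(\omega)$ for some $\omega\in[\delta/4,1]$. At such a point $H\ge\delta^2/8$ by Lemma 6(c), while the subtracted term is at most $\delta^2/16$. Hence
$$|G(\lambda)-1|\le3Be^{-\delta^2\ell^2/16}.$$
For large $d$ it follows that $|G-1|\le B/4$ on all of $[\lambda_0,\lambda_+]$.

Each $p_\lambda(j)$ with $j\ge m$ increases in $\lambda$ on $[0,m]$, so $G$ increases on $[0,\lambda_0]$. The maximum $B$ must therefore be attained at zero. Thus $B=1$, and $G(\lambda_0)\ge3/4$. In particular $\lambda_0>0$, and (2) gives
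$$G(\lambda_0)\le e^{-\delta^2d^2/4}G(m)\le2e^{-\delta^2d^2/4}.$$
For large $d$ this is a contradiction, which proves (12).

Now fix $J\ge m$ and consider
$$\sum_{j=m}^Jw_j\Big\{\int p_\lambda(j)\,\mu_+(d\lambda)-(1+\varepsilon)\int p_\lambda(j)\,\mu_-(d\lambda)\Big\}.$$
Here $w$ ranges over the probability simplex, and $(\mu_+,\mu_-)$ ranges over the weakly compact convex set of pairs of probability measures on $[\lambda_-,\lambda_+]$. By (12), for each $w$ some pair of point masses makes this expression nonnegative. By the minimax theorem, a single pair does so for all $w$, and hence satisfies the required inequality for $m\le j\le J$. A weak subsequential limit as $J\to\infty$ satisfies it for all $j\ge m$. ∎

## References

Axelrod B, Garg S, Sharan V, Valiant G (2020) Sample amplification: Increasing dataset size even when learning is impossible. *International Conference on Machine Learning*.

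Block A, Polyanskiy Y (2023) The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658.

Canonne CL, Gouleakis T, Rubinfeld R (2018) Sampling correctors. arXiv:1504.06544.

Good IJ, Toulmin GH (1956) The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43:45–63.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30.

Hörmander L (1990) *An Introduction to Complex Analysis in Several Variables*, 3rd ed. (North-Holland).

Joag-Dev K, Proschan F (1983) Negative association of random variables with applications. *Annals of Statistics* 11:286–295.

Polyanskiy Y, Wu Y (2019) Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Rubin DB (1987) Comment on "The calculation of posterior distributions by data augmentation." *Journal of the American Statistical Association* 82:543–546.

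Saff EB, Totik V (1997) *Logarithmic Potentials with External Fields* (Springer).

Shang B, Apley DW, Mehrotra S (2022) Diversity subsampling: Custom subsamples from large data sets. arXiv:2206.10812. Revised version in *INFORMS Journal on Data Science* 2(2):161–182 (2023).

Thams N, Saengkyongam S, Pfister N, Peters J (2023) Statistical testing under distributional shifts. *Journal of the Royal Statistical Society, Series B* 85:597–663.

Wu Y, Yang P (2019) Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47:857–883.
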